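# When Is Decode-and-Forward Optimal for Every Second Hop? A Classification for the Cooperative Cognitive Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the discrete memoryless cognitive interference channel with partially cooperating destinations (CIC-PC), in which the cognitive destination also acts as a relay. Converses for decode-and-forward (DF) with superposition coding are known for degraded and for semideterministic channels. We determine how far they extend. Call the channel obtained by fixing the primary and relay inputs a *slice*. If every slice is degraded or semideterministic, we show that DF achieves the capacity region in two settings: when the relay must decode both messages, and when it has a separate noiseless link from the primary source. Our main result is the reverse implication. Suppose that the cognitive input affects the relay's output and that one slice is of neither kind. Then DF is strictly suboptimal, in the second setting, for some *second hop*, that is, some memoryless processing of the two outputs with an additional relay input. The same holds in the first setting if, in every slice, distinct cognitive inputs give distinct output laws at the relay. For conditionally independent outputs we obtain a classification in both settings. A link to the relay makes DF optimal for every channel to the primary destination if and only if, in each slice, any two of its rows are equal or have disjoint supports.

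## I. Introduction

The cognitive interference channel [1] has two sources and two destinations. The cognitive source knows both messages, and the primary source knows only its own. In the CIC-PC of Chu and Su [2], the cognitive destination may also transmit to help the primary destination. Kazemi and Hashemgeloogerdi [3] proved converses for DF with superposition coding on two classes: degraded channels (see also [4]), and semideterministic channels under a "more capable" condition. Degraded and semideterministic channels are also classical solved cases of the relay channel [5], [6] and of the relay broadcast channel (RBC) [7], [8].

In [3], semideterminism has a single role in the converse. The auxiliary variable contains future outputs of destination 2. Through the relay, these depend on the present noise at destination 1, so the variable need not satisfy the Markov chain of the lower bound. Determinism removes that noise.

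One might expect this obstacle to be technical. Suppose that the relay has to decode both messages anyway, as in [9]. Superposition coding is then optimal for every broadcast channel [10], and remains so with DF over a conference link [11]. For a general relay input, Liang and Kramer [8] gave bounds that were not shown to meet. Recent sufficient conditions for the optimality of DF beyond physical degradedness [12], [13] again concern conference links.

We show that the obstacle is real, and that the two classes of [3] are essentially the only ones that avoid it for every second hop. Theorem 2 gives the capacity region when each slice belongs to one of the two classes and the relay either must decode both messages or has a separate link from the primary source. Theorem 3 shows that, with such a link, every other nontrivial channel has a second hop on which DF fails. If the relay can statistically distinguish the cognitive inputs, DF fails without the link as well. Theorem 4 gives the classification for conditionally independent outputs. In particular, every noisy binary symmetric link of positive capacity is the source-to-relay link of an RBC with degraded message sets on which DF fails.

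These results quantify over second hops. They do not assert that DF fails on every individual channel outside the two classes.

In our codes the relay reacts to symbols that it has not yet decoded. The gain is akin to that of feedback in broadcast channels [14]. We also use modulo-additive outputs, as in [15]. Input restrictions are removed by modifying the channel, a step that also occurs in [16].

Section II gives the definitions. Section III proves the capacity result, and Section IV proves the two classifications. The construction of the second hop is in the Appendix.

## II. Notations and Definitions

### A. Notations

All alphabets are finite, and logarithms are to base 2. We write $Y_1^{i}=(Y_{1,1},\dots,Y_{1,i})$ and $Y_{2,i}^n=(Y_{2,i},\dots,Y_{2,n})$. Relative entropy is $D(\cdot\|\cdot)$, its binary version is $d(\cdot\|\cdot)$, and $h$ is the binary entropy function. For a signed measure $\mu$, its $Y$-marginal is $\mu^Y$, and $\langle t,\mu\rangle$ is the integral of a function $t$. Elementary facts about polytopes can be found in [17].

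### B. Definitions

**Definition 1.** A CIC-PC $N$ is a memoryless channel $p(y_1,y_2|x_1,x_2,x_r)$. The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. Source 1 sends $X_1^n(W_1,W_2)$, source 2 sends $X_2^n(W_2)$, and destination 1 (the relay) sends $X_{r,i}(Y_1^{i-1})$.

The capacity region $\mathcal C(N)$ is the closure of the set of rate pairs at which destination $j$ can decode $W_j$, $j=1,2$, with vanishing average error probability. The region $\mathcal C_d(N)\subseteq\mathcal C(N)$ is defined in the same way, except that destination 1 must decode both messages. For constant $X_2$, it is the capacity region of the RBC with degraded message sets.

**Definition 2.** The channel $N^+$ is $N$ with a separate noiseless link from source 2 to the relay. Source 2 has an additional input $X_\ell\in\mathcal Y_2$, and the relay observes $(Y_1,X_\ell)$.

The regions $\mathcal C_d(N)$ and $\mathcal C(N^+)$ express in two ways that decoding $W_2$ places no extra burden on the relay. We use them in place of the more capable condition of [3]. As printed, that condition asks for a strict inequality under all input laws, which fails for constant inputs.

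**Definition 3.** For $s=(x_2,x_r)$, the *slice* $s$ is the family of laws $P_x=p(\cdot,\cdot|x,s)$, $x\in\mathcal X_1$. Its convex hull is a polytope $\mathcal P_s$. A set of laws is *degraded* if there is one kernel $g$ such that $\mu(y_1,y_2)=\mu(y_1)g(y_2|y_1)$ for all its members $\mu$.

The slice is *degraded* if $\mathcal P_s$ is degraded. It is *semideterministic* if $Y_1$ is constant under each vertex of $\mathcal P_s$. Only vertices matter here, since the other inputs can be imitated by randomizing.

The channel is *nontrivial* if the law of $Y_1$ depends on $x_1$ in some slice. It is *separating* if, in every slice, distinct values of $x_1$ give distinct laws of $Y_1$.

**Definition 4.** A *second hop* is a kernel $q(y_2'|y_1,y_2,x_2,x_r,x_r')$. It defines a CIC-PC $N_q$ in which the relay input is $(X_r,X_r')$ and destination 2 observes only $Y_2'$. The variables $X_1,X_2,Y_1$ are as in $N$.

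## III. Capacity Result for Degraded and Semideterministic Slices

Write $S=(X_2,X_r)$. The *DF region* $\mathcal R(N)$ is the closure of the set of nonnegative pairs satisfying

$$R_1\le I(X_1;Y_1|S),\tag{1a}$$
$$R_2\le I(U;Y_2),\tag{1b}$$
$$R_1+R_2\le I(U;Y_2)+I(X_1;Y_1|U),\tag{1c}$$
$$R_1+R_2\le I(X_1,X_2;Y_1|X_r)\tag{1d}$$

for some law in which $U$ determines $S$ and $U\to(X_1,S)\to(Y_1,Y_2)$ is a Markov chain. This region contains the lower bound of [3, Theorem 2]. Its achievability is standard.

**Theorem 1.** *For every $N$, $\mathcal R(N)\subseteq\mathcal C_d(N)$. Moreover, $\mathcal R(N^+)$ is the region given by (1a)–(1c), evaluated for $N$.*

*Proof.* Use block Markov coding [18], and split $R_1=R_1'+R_1''$. In each block, superpose codewords $x_r(j)$, $x_2(j,l)$, $u(j,l,m')$ and $x_1(j,l,m',m'')$. Here $j$ and $l$ are the previous and current parts of $W_2$, and $(m',m'')$ is the current part of $W_1$.

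The relay knows $j$. It decodes the other indices if $R_1''<I(X_1;Y_1|U)$ and (1a), (1d) hold strictly. Destination 2 decodes backward. Knowing $l$, it finds $j$ if $R_2+R_1'<I(U;Y_2)$. Eliminating the split gives (1).

For $N^+$, the variable $U$ determines $X_\ell$. Thus (1b) and (1c) have the same values as for $N$, while (1a) becomes $I(X_1;Y_1|S,X_\ell)\le I(X_1;Y_1|S)$. Conversely, adjoin to any law for $N$ an independent uniform $X_\ell$. The right side of (1d) is then at least $\log|\mathcal Y_2|+I(X_1;Y_1|S)$, so (1d) follows from (1a) and (1b). ∎

By (1b) and (1c), for $0<\eta\le1$ every pair in $\mathcal R(N^+)\supseteq\mathcal R(N)$ satisfies

$$R_1+\frac{R_2}{\eta}\le\sup\Big[I(X_1;Y_1|U)+\frac1\eta I(U;Y_2)\Big].\tag{2}$$

**Theorem 2.** *If every slice of $N$ is degraded or semideterministic, then $\mathcal C_d(N)=\mathcal R(N)$ and $\mathcal C(N^+)=\mathcal R(N^+)$.*

*Proof.* Assign each slice to one of the two kinds, and consider a sequence of reliable codes. If $S_i$ is semideterministic, realize the $i$th channel use in two steps: first draw a vertex input $\tilde X_i$ from $(X_{1,i},S_i)$, and then draw the outputs from $(\tilde X_i,S_i)$. Otherwise put $\tilde X_i=X_{1,i}$.

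Let $A_i=(W_2,Y_1^{i-1})$, which determines $S_i$, and let $B_i=Y_{2,i+1}^n$. Define

$$U_i=\begin{cases}(A_i,B_i),&S_i\text{ semideterministic},\\ A_i,&S_i\text{ degraded}.\end{cases}$$

Then $U_i\to(\tilde X_i,S_i)\to(Y_{1,i},Y_{2,i})$ is a Markov chain. On degraded slices this is memorylessness. On the other slices, $Y_{1,i}$ is a function of $(\tilde X_i,S_i)$, and $B_i$ is generated from $(W_1,W_2,Y_1^i)$ and fresh randomness.

We use a telescoping form of the Csiszár sum argument [18]:

$$H(Y_2^n|W_2)=\sum_{i=1}^n\big[H(Y_{2,i},B_i|A_i)-H(B_i|A_i,Y_{1,i})\big].\tag{3}$$

Condition the $i$th term on $A_i=a$ and drop the index. The term equals $H(Y_2|B)+I(B;Y_1)$, and it also equals $H(Y_2)+H(B|Y_2)-H(B|Y_1)$. On a degraded slice, $B\to Y_1\to Y_2$ is a Markov chain given $A=a$, so the second expression is at least $H(Y_2)$. Using the first expression on the other slices, we obtain

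$$H(Y_2^n|W_2)\ge\sum_i\big[H(Y_{2,i}|U_i)+I(U_i;Y_{1,i}|A_i)\big].\tag{4}$$

Data processing gives $H(Y_1^n|W_1,W_2)\ge\sum_iH(Y_{1,i}|\tilde X_i,S_i)$. Hence, by Fano's inequality,

$$nR_1-o(n)\le\sum_i\big[H(Y_{1,i}|A_i)-H(Y_{1,i}|\tilde X_i,S_i)\big],\tag{5}$$
$$nR_2-o(n)\le\sum_i\big[I(U_i;Y_{2,i})-I(U_i;Y_{1,i}|A_i)\big],\tag{6}$$

where (5) bounds $I(W_1;Y_1^n|W_2)$, and (6) bounds $I(W_2;Y_2^n)$ using (4).

Include a uniform time index in $U$, and take $\tilde X$ as the cognitive input. Then (5) gives (1a), and (6) gives (1b). Their sum gives (1c), by the Markov chain above. If the relay decodes both messages, then

$$n(R_1+R_2)-o(n)\le\sum_i\big[H(Y_{1,i}|X_{r,i})-H(Y_{1,i}|\tilde X_i,S_i)\big],$$

which gives (1d).

Finally, the slices of $N^+$ are of the same kinds as those of $N$, and (1a)–(1c) did not require the relay to decode $W_2$. By the proof of Theorem 1, these three bounds give $\mathcal C(N^+)\subseteq\mathcal R(N^+)$. ∎

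**Remark 1.** Theorem 2 covers both classes of [3] with one converse. It also covers channels in which the relay switches between the two kinds according to its past observations.

## IV. Classification Results for the CIC-PC

We begin with an example that shows how DF can fail.

**Example.** Let $X_1=(X_a,X_b)$ be two bits, let $X_r$ be one bit, and let $X_2$ be constant. With $\Gamma$ a uniform noise bit, put $Y_1=(X_a\oplus\Gamma,X_b)$. Destination 2 observes $\Gamma$, and it observes $X_b\oplus X_r$ through an erasure channel of capacity $\eta$. Then $I(X_1;Y_1|U)=H(X_b|U)$ and $I(U;Y_2)\le\eta(1-H(X_b|U))$. By (2), DF is confined to the time-division region $R_1+R_2/\eta\le1$.

Now let $X_b^n$ carry both messages, and let $c^n$ be an erasure codeword for $W_2$. The source sends $X_{a,i}=X_{b,i+1}\oplus c_{i+1}$, and the relay sends $X_{r,i+1}=X_{a,i}\oplus\Gamma_i$. Then $X_{b,i+1}\oplus X_{r,i+1}=c_{i+1}\oplus\Gamma_i$, and destination 2 knows $\Gamma_i$. Thus $(1-\eta,\eta)\in\mathcal C_d$, and at this pair $R_1+R_2/\eta=2-\eta$.

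A general channel has no such algebraic structure, and the next two lemmas take its place. From now on we write $X,Y,Z$ for the variables $X_1,Y_1,Y_2$ of $N$.

### A. Modes and Regret

**Definition 5.** A *mode* consists of a slice $s$, a face $\Phi$ of $\mathcal P_s$, a kernel $\tau(t|y,z)$ called the *test*, and a real function $r(y,z)$ called the *reward*. An input $x$ is *allowed* if $P_x\in\Phi$, and an input law is allowed if it is supported on such inputs. With $T$ the output of the test, put

$$J(p)=I(X;Y)-H(T)+\mathbb E\,r(Y,Z).\tag{7}$$

Let $v$ be the maximum of $J$ over allowed laws. The *regret* of an allowed law $p$ is $v-J(p)$.

An allowed law $p_0$ is *efficient* if its output law $\mu_0=\sum_xp_0(x)P_x$ lies in the relative interior of $\Phi$, and $p_0$ minimizes $H(Y|X)$ among the input laws with output law $\mu_0$.

**Lemma 1.** *For any face, test and efficient law $p_0$, there is a reward such that every allowed $p$, with output law $\mu$, satisfies*

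$$J(p)-J(p_0)\le D(\mu^T\|\mu_0^T)-D(\mu^Y\|\mu_0^Y),\tag{8}$$

*where $\mu^T$ is the law of $T$ under $\mu$.*

*Proof.* Linear programming duality gives a function $a(y,z)$ such that $\langle a,P_x\rangle\le H(Y|X=x)$ for all allowed $x$, with equality on the support of $p_0$. The support of $\mu_0$ contains that of every $\mu\in\Phi$. On this support put

$$r(y,z)=a(y,z)+\log\mu_0^Y(y)-\sum_t\tau(t|y,z)\log\mu_0^T(t),$$

and put $r=0$ elsewhere. Then $J(p)$ equals the right side of (8) plus $\langle a,\mu\rangle-H(Y|X)$. The latter quantity is nonpositive, and $J(p_0)=0$. ∎

**Lemma 2.** *Every nontrivial $N$ admits an $\epsilon\in(0,1/4]$ with the following property. Take a mode with $T\in\{\pm1\}$ and an allowed law $p_0$ of regret $\rho$, and let them generate $(X,Y,Z,T)$. Draw $T'\in\{\pm1\}$ from $(X,Y)$, conditionally independently of $(Z,T)$, with*

$$\mathbb E[T'|X,Y]=\epsilon\big(\alpha(Y)+\beta(Y)f(X)\big),\tag{9}$$

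*where $|\alpha|,|\beta|\le1$ and $|f|\le1/2$.*

*(i) If $I(T';T)>I(T';Y)+\rho$, then for some second hop $q$ the region $\mathcal C_d(N_q^+)$ contains a pair outside $\mathcal R(N_q^+)$.*

*(ii) If $\rho=I(T';Y)=0$ and $I(T';T)>0$, then for some $q$ even $\mathcal C_d(N_q)$ contains a pair outside $\mathcal R(N_q^+)$. The capacity of the channel from all inputs to $Y_2'$ can be made arbitrarily small.*

*If $Z=X$ and the test depends only on $Z$, then $q$ can be chosen not to depend on $y$.*

*Proof.* See the Appendix.

### B. Arbitrary Second Hops

**Theorem 3.** *For a nontrivial CIC-PC $N$, the following are equivalent.*

*(a) Every slice of $N$ is degraded or semideterministic.*

*(b) $\mathcal C(N_q^+)=\mathcal R(N_q^+)$ for every second hop $q$.*

*If $N$ is separating, then (a) says that every slice is degraded, and it is also equivalent to:*

*(c) $\mathcal C_d(N_q)=\mathcal R(N_q)$ for every second hop $q$.*

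*Proof.* Each slice of $N_q$ is the image of a slice of $N$ under a linear map that preserves $Y$-marginals and degradedness. Every vertex of the image is the image of a vertex. Hence (a) passes to $N_q$, and Theorem 2 gives (b) and (c). In a semideterministic slice of a separating channel, $Y$ identifies the vertex, so the slice is degraded.

Now suppose that a slice $s$ is of neither kind. For a signed measure on $\mathcal Y\times\mathcal Z$, let $\Pi_y$ be the projection that keeps the entries with first coordinate $y$ and sets the others to zero. Call a subspace *split* if it is invariant under every $\Pi_y$. A face with linear span $L$ is degraded exactly when $\dim\Pi_yL\le1$ for all $y$.

*Step 1: some nondegraded face has a span that is not split.* Let $P_c$ be a vertex under which $Y$ is not constant. Let $\Phi$ be minimal among the nondegraded faces containing $P_c$, and let $L$ be its span.

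Suppose that $L$ is split, and let $j$ be the number of $y$ with $\Pi_yL\ne0$. Since $\Phi$ is not degraded, $\dim L\ge j+1$. By minimality, every facet of $\Phi$ containing $P_c$ is degraded. Its span $L'$ therefore satisfies

$$j\le\dim L-1=\dim L'\le\sum_y\dim\Pi_yL'\le j.$$

Thus $L'=\bigoplus_y\Pi_yL'$ is split. The intersection of the spans of these facets is $\mathbb RP_c$, so this line is split too. That forces $Y$ to be constant under $P_c$, a contradiction.

*Step 2: the input law.* Choose $\mu_0$ in the relative interior of $\Phi$ and outside the finitely many proper subspaces of $L$ spanned by laws $P_x$. Let $p_0$ be efficient with output law $\mu_0$. The laws $P_x$ with $p_0(x)>0$ then span $L$, so every element of $L$ has the form

$$\sum_xp_0(x)f(x)P_x.\tag{10}$$

Let $K_y$ be the set of elements of $\Pi_yL$ with total mass zero. Since $\Phi$ is not degraded, some $K_y$ is nonzero. We distinguish two cases, and in both we take the reward from Lemma 1.

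*Step 3: the case where some $\nu\in K_y$ lies outside $L$.* Choose a function $t$ with $|t|\le1$ that annihilates $L$ and satisfies $\langle t,\nu\rangle\ne0$. Define the test by $\mathbb E[T|Y,Z]=t(Y,Z)$. Then $T$ is uniform under every allowed law, so (8) gives $\rho=0$.

After rescaling, $\nu$ is the image under $\Pi_y$ of (10) for some $f$ with $|f|\le1/2$. In (9), take $\alpha=0$ and $\beta(Y)=\mathbf 1\{Y=y\}$. Since $\nu$ has mass zero, $\mathbb E[T'|Y]=0$, and so $T'$ is independent of $Y$. But $\mathbb E[TT']=\epsilon\langle t,\nu\rangle\ne0$. Lemma 2(ii) shows that both (b) and (c) fail.

*Step 4: the case where $K_y\subseteq L$ for all $y$.* We have $\Pi_yL=K_y+\mathbb R\,\Pi_y\mu_0$. Since $L$ is not split, there is a $y_0$ with

$$\Pi_{y_0}\mu_0\notin L.\tag{11}$$

In particular, $b_0=\mu_0^Y(y_0)$ lies in $(0,1)$. Put $\sigma(y)=1$ for $y=y_0$ and $\sigma(y)=-1$ otherwise.

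Take a nonzero $\nu$ in some $K_y$, and after rescaling write it as (10) with $|f|\le1/2$. Since $\nu^Y=0$, we have $\mathbb E[f(X)|Y]=0$. Let $t=\operatorname{sign}\nu$, so that $\langle t,\nu\rangle>0$. For small $\xi,\delta>0$, define

$$\mathbb E[T|Y,Z]=(1-\delta)\sigma(Y)+\delta\,t(Y,Z),\qquad \mathbb E[T'|X,Y]=\epsilon\big(\xi\sigma(Y)+f(X)\big).$$

We show that $I(T';T)-I(T';Y)$ grows linearly in $\delta$, whereas $\rho=O(\delta^2)$.

Since $\mathbb E[T'|Y]=\epsilon\xi\sigma(Y)$, we have $I(T';T)=I(T';Y)$ at $\delta=0$. The law of $(T,T')$ is $(1-\delta)Q_0+\delta Q_1$, where $Q_0$ has full support and the $T'$-marginal does not depend on $\delta$. With $\bar\sigma=\mathbb E\,\sigma(Y)$, the derivative at $\delta=0$, in nats, is

$$\begin{aligned}\frac{d}{d\delta}I(T';T)&=\sum_{w,w'=\pm1}(Q_1-Q_0)(w,w')\ln\frac{1+\epsilon\xi ww'}{1+\epsilon\xi\bar\sigma w'}\\&=\epsilon\xi\big(\mathbb E_{Q_1}[TT']-\mathbb E_{Q_0}[TT']\big)+O(\xi^2)\\&=\epsilon^2\xi\langle t,\nu\rangle+O(\xi^2).\end{aligned}\tag{12}$$

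Fix $\xi$ small enough that (12) is positive.

To bound the regret, define a linear map $M$ by

$$(M\omega)(y)=\omega^Y(y)-\omega^Y(\mathcal Y\setminus\{y_0\})\,\frac{\mu_0^Y(y)}{1-b_0},\qquad y\ne y_0.$$

For $\mu\in\Phi$ and $b=\mu^Y(y_0)$, the chain rule and Pinsker's inequality give

$$D(\mu^Y\|\mu_0^Y)\ge d(b\|b_0)+\tfrac12\|M(\mu-\mu_0)\|_1^2,\tag{13}$$

where we used $M\mu_0=0$ and $1-b\ge(1-b)^2$.

Suppose that $\omega\in L$ has mass zero and $M\omega=0$. Then $\omega-a_1\mu_0-a_2\Pi_{y_0}\mu_0$ has zero $Y$-marginal for some scalars $a_1,a_2$. It therefore lies in $\bigoplus_yK_y\subseteq L$. By (11), $a_2=0$, and comparing masses gives $a_1=0$. Hence $\omega^Y(y_0)=0$.

It follows that, on the mass-zero subspace of $L$, the functional $\omega\mapsto\omega^Y(y_0)$ factors through $M$. So (13) yields a constant $c_1>0$ with

$$D(\mu^Y\|\mu_0^Y)\ge d(b\|b_0)+c_1(b-b_0)^2\qquad\text{for all }\mu\in\Phi.\tag{14}$$

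Now $\mu^T(1)=b+e$ and $\mu_0^T(1)=b_0+e_0$, where $|e|,|e_0|\le\delta$. The function $d$ is smooth near $(b_0,b_0)$, and its gradient vanishes there. Thus, for $b$ in a fixed small neighborhood of $b_0$,

$$D(\mu^T\|\mu_0^T)\le d(b\|b_0)+c_2\big(\delta|b-b_0|+\delta^2\big).\tag{15}$$

For $b$ outside this neighborhood, (14) and uniform continuity make the right side of (8) negative once $\delta$ is small. Combining (8), (14) and (15), we obtain

$$\rho\le\max_{u\ge0}\big[c_2\delta u+c_2\delta^2-c_1u^2\big]=O(\delta^2).$$

For small $\delta$, Lemma 2(i) therefore applies, and (b) fails.

*Step 5: separating channels.* For each $y$, the vertices of $\mathcal P_s$ that give $y$ positive probability induce a connected subgraph. Indeed, each has an edge path, along which this probability does not decrease, to the face where it is maximal. If all edges were degraded, these vertices would share one conditional law of $Z$ given $Y=y$, and the slice would be degraded.

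So some edge is not degraded. Use it as $\Phi$ in Step 2. If $N$ is separating, its endpoints have distinct $Y$-marginals, so no nonzero element of $L$ has zero $Y$-marginal. Step 3 then applies, and (c) fails. ∎

### C. Conditionally Independent Outputs

In Theorem 3, the second hop may depend on the relay's noise. We now rule this out. Given a link $W(y_1|x_1,x_2,x_r)$, a *$W$-channel* is a CIC-PC with relay input $(X_r,X_r')$ and transition law

$$W(y_1|x_1,x_2,x_r)\,q(y_2|x_1,x_2,x_r,x_r'),$$

where $q$ is arbitrary.

**Theorem 4.** *For any link $W$, the following are equivalent.*

*(a) For each $s$, any two rows $W(\cdot|x_1,s)$ are equal or have disjoint supports.*

*(b) $\mathcal C(N^+)=\mathcal R(N^+)$ for every $W$-channel $N$.*

*(c) $\mathcal C_d(N)=\mathcal R(N)$ for every $W$-channel $N$.*

*If (a) fails, then (b) and (c) fail on $W$-channels whose capacity from all inputs to destination 2 is arbitrarily small.*

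*Proof.* Assume (a), and let $F$ label the row selected by $(X_1,S)$. Then $F$ is also a function of $(Y_1,S)$. We can write $Y_1$ as a function of $(F,S,\Theta)$, where $\Theta$ is a finite noise variable independent of the inputs and of the noise at destination 2.

Repeat the semideterministic case of the proof of Theorem 2, with $(W_2,\Theta^n)$ in place of $W_2$ and $F$ in place of $Y_1$. This gives (1a)–(1c) for $F$, with $U\to(X_1,S)\to Y_2$, where $S$ now includes $X_r'$. In the resulting single-letter law, draw $Y_1$ afresh from $W$. Then $H(F|U)=I(X_1;Y_1|U)$ and $H(F|S)=I(X_1;Y_1|S)$. The bound (1d) is obtained as before and has the same input law. This proves (b) and (c).

Conversely, suppose that two inputs $x,x'$ have distinct but overlapping rows in some slice. Let $N$ be the channel with link $W$ and $Z=X$. Its slices are simplices, so $P_x$ and $P_{x'}$ are the endpoints of an edge. The uniform law $p_0$ on $\{x,x'\}$ is efficient for this edge.

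Choose an output $y^*$ at which the two rows differ. The test generates from $Z$ a conditionally independent copy $\bar Y$ of $Y$, and sets $T=1$ if $\bar Y=y^*$ and $T=-1$ otherwise. Then $\mu^T$ is the image of $\mu^Y$ under a fixed map, so Lemma 1 and data processing give $\rho=0$.

In (9), take $f(X)=\frac12\mathbb E[T|X]$, $\alpha(Y)=-\mathbb E[f(X)|Y]$ and $\beta=1$. Then $\mathbb E[T'|Y]=0$, and

$$\mathbb E[TT']=2\epsilon\,\mathbb E\operatorname{Var}(f(X)|Y)>0,$$

because $f(x)\ne f(x')$ and the two rows overlap. Lemma 2(ii) gives a second hop that does not depend on $y$. Thus $N_q$ is a $W$-channel with all the required properties. ∎

**Remark 2.** Let $W(y_1|x_1)$ violate (a) and have linearly independent rows. Every noisy binary symmetric or binary erasure channel of positive capacity is an example. Every function of $x$ is then the conditional mean of a function of $\bar Y$. All rewards and penalties in the Appendix can therefore be taken to be functions of $\bar Y$, as the tests already are. So DF fails on an RBC with degraded message sets and conditionally independent outputs in which, for every relay input, $Y_2$ is a *stochastically* degraded version of $Y_1$.

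## V. Conclusions

We characterized the nontrivial CIC-PCs on which DF with superposition coding is optimal for every second hop, given a separate link from the primary source to the relay. They are exactly those whose slices are degraded or semideterministic. For separating channels the same criterion holds without that link, when the relay must decode both messages. We also gave the corresponding classification for conditionally independent outputs. The capacity region of a general channel outside these classes is not determined here.

## Appendix: Proof of Lemma 2

*Auxiliary modes.* Since $N$ is nontrivial and the graph of a polytope is connected, some slice $s_1$ has an edge whose endpoints $P_{x_+},P_{x_-}$ have distinct $Y$-marginals. Choose a function $u$ with $\mathbb E[u(Y)|X=x_\pm]=\pm1$, and put $\epsilon=1/(2+2\max|u|)$. By concavity of entropy, every law with support $\{x_+,x_-\}$ is efficient for this edge.

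Call the given mode the *initial mode*. Draw $X'\in\{x_+,x_-\}$ from $X$ with $\Pr(X'=x_+|X)=(1+f(X))/2$. Let $Y'$ be the relay's output when $X'$ is sent in slice $s_1$.

For each $y$ of positive probability, define *mode $y$* on the chosen edge by the binary test with conditional mean $\epsilon(\alpha(y)+\beta(y)u(Y'))$. Choose its reward by Lemma 1 for the law of $X'$ given $Y=y$. By data processing, this law has regret zero. If the second channel use is made in mode $Y$, its test output $T'$ satisfies (9).

Define also a *delivery mode* on the same edge, whose test outputs the relay's observation itself. Choose its reward so that the uniform law on $\{x_+,x_-\}$ has regret zero.

*Removing the input restrictions.* For each mode, choose a penalty $\varphi(y,z)$ such that $\langle\varphi,P_x\rangle=0$ for allowed $x$ and $\langle\varphi,P_x\rangle\ge1$ for all other $x$. This is possible because the allowed laws $P_x$ are those in a face. Let $c=1+\max|\varphi|$, where the maximum is over all modes and arguments. Replace each reward $r$ by

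$$r-v-\kappa\varphi+c\kappa .$$

For large $\kappa$, the new rewards lie in $[0,2c\kappa]$. For an allowed law, $J$ now equals $c\kappa$ minus the regret.

A law with mass $\theta$ on the other inputs is within total variation $\theta$ of an allowed law. By the continuity bound for entropy, there is a constant $c_3$, independent of $\kappa$, such that all modes and all input laws satisfy

$$J(p)\le c\kappa+\gamma,\qquad \gamma=\sup_{0<\theta\le1}\theta\Big(c_3\log\frac2\theta-\kappa\Big)=O(2^{-\kappa/c_3}).\tag{16}$$

*The second hop.* Identify $\mathcal Y$ with a cyclic group $G$, and identify $\pm1$ with two of its elements. Fix $\eta\in(0,1]$ and an integer $k\ge4c\kappa$. The new relay input is $X_r'=(m,V,\tilde V)$, where $m$ is a mode, $V\in G$ and $\tilde V\in\{0,1\}^k$.

If $(x_2,x_r)$ is the slice of $m$, the second hop draws $T$ from the test of $m$. It also draws a flag $E\in\{0,1\}$ with $\Pr(E=1|y,z)=r(y,z)/k$. Otherwise $T$ is uniform on $G$ and $E=0$, which we count as reward zero. With probability $\eta$, independently of everything else,

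$$Y_2'=(V+T,\;E,\;E\tilde V).$$

In the remaining case $Y_2'$ is an erasure. Put $\Lambda=\log|G|+c\kappa$.

*Upper bound on DF.* The variable $U$ determines $X_2$, $X_r$ and $X_r'$. Hence

$$\frac1\eta I(U;Y_2')\le\log|G|-H(T|U)+h(2c\kappa/k)+\mathbb E\,r,\tag{17}$$

where the first two terms bound $I(U;V+T)$ and the last two bound $H(E,E\tilde V)$.

Given a value of $U$, the quantity $I(X;Y)-H(T)+\mathbb E\,r$ is at most $c\kappa+\gamma$. This follows from (16) when the slice matches the mode, and otherwise the quantity is nonpositive. By (2), every pair in $\mathcal R(N_q^+)$ satisfies

$$R_1+R_2/\eta\le\Lambda+\gamma+h(2c\kappa/k).\tag{18}$$

*A code for a relay that knows $W_2$.* Group the channel uses in pairs. Source 2 and the relay select the slice of the initial mode in the first use, and $s_1$ in the second. The relay selects the initial mode in the first use, observes $Y$, and selects mode $Y$ in the second.

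Source 1 encodes $W_1$ with a random codebook whose letters have the law of $(X,X')$. The relay encodes $W_2$ into $(V,\tilde V)$ with an independent uniform random codebook. Over the ensemble, each decoder sees a memoryless channel on pairs. The following rates are therefore achievable:

$$2R_1^*=I(X,X';Y,Y')=I(X;Y)+I(X';Y'|Y),\tag{19}$$
$$2R_2^*=\eta\big[2\log|G|-H(T)-H(T')+\mathbb E\,r+\mathbb E\,r'\big]+\eta^2I(T;T'),\tag{20}$$

where $r$ and $r'$ are the rewards in the two uses. To obtain (20), add the information that the outputs carry about the two symbols $V$ to the information that they carry about the two words $\tilde V$. This sum is a lower bound on the mutual information because these inputs are independent. The last term arises when neither use is erased.

Substitute $H(T')=H(T'|Y)+I(T';Y)$ in (20), and apply (7) to the initial mode and to each mode $y$. This gives

$$R_1^*+R_2^*/\eta=\Lambda+\tfrac12\big[\eta I(T;T')-I(T';Y)-\rho\big].\tag{21}$$

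*Proof of (i).* Take $\eta=1$. In $N_q^+$, source 2 gives the relay each part of $W_2$ one block in advance. Hence $(R_1^*,R_2^*)\in\mathcal C_d(N_q^+)$. The bracket in (21) is positive and does not depend on $\kappa$ or $k$. Taking first $\kappa$ and then $k$ large makes (21) exceed (18).

*Proof of (ii).* Let $C_0>0$ be the value of $I(X;Y)$ in slice $s_1$ under the uniform law on $\{x_+,x_-\}$. Take $\eta=c_4/\kappa$, where $c_4>0$ is small enough that

$$2\eta(\log|G|+2c\kappa)<C_0\tag{22}$$

for all large $\kappa$. Use two phases of equal length. Split $W_2$ into parts $W^a$ and $W^b$, with rates arbitrarily close to $\eta\Lambda$ and $R_2^*$ per use of one phase. Each of these rates is at most $\eta(\log|G|+2c\kappa)$.

The first phase uses the delivery mode and consists of many blocks. In block $j$, source 1 sends a uniformly drawn codeword over $\{x_+,x_-\}$, indexed by the $j$th pieces $(W_j^a,W_j^b)$. The last piece of $W^a$ is fixed. By (22), the relay decodes both pieces. In the same block, it sends $W^a_{j-1}$ through $(V,\tilde V)$. The second phase sends $W_1$ and $W^b$ with the code of (19) and (20).

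Destination 2 first decodes $W^b$ from the second phase. It then decodes the first phase backward, so that in each block it knows the codeword of source 1. It can thus decode the relay's codeword at any rate below

$$\eta\big(\log|G|-H(T|X)+\mathbb E\,r\big)=\eta\Lambda,$$

where we used that $J=\mathbb E\,r-H(T|X)=c\kappa$ in the delivery mode. The relay decodes both messages. By (21), the overall rates approach a pair with

$$R_1+R_2/\eta=\Lambda+\frac{c_4}{4\kappa}I(T;T').$$

Since $\gamma$ decays exponentially in $\kappa$, this exceeds (18) when first $\kappa$ and then $k$ are large. The capacity from all inputs to $Y_2'$ is at most $\eta(\log|G|+1+2c\kappa)$, which is arbitrarily small for small $c_4$.

*Independence from $y$.* Suppose that $Z=X$ and that the initial test depends only on $Z$. Let the second hop generate from $Z$ a conditionally independent copy $\bar Y$ of $Y$, and apply all tests and rewards to $(\bar Y,Z)$. This changes neither the functions $J$ nor the joint law of $(X,X',Y,T,T')$. All the bounds and rates above remain valid. ∎
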